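# A Short Convergence Proof for Honey-Bees Optimization and Its Application to Finite Discounted Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Chang's convergence theorems for Marriage in Honey-Bees Optimization (MBO) and Honey-Bees Policy Iteration (HBPI). For MBO on binary strings, the mutation probability lies in $(0,1)$ and the workers never increase the cost. For HBPI on a finite discounted Markov decision process, the mutation probabilities lie in $(0,1)$ and every action can be drawn. In both cases the queen is, with probability one, optimal from some iteration on. The MBO proof is the standard elitist argument. The HBPI proof adds one inequality at one state, and uses neither the Bellman optimality equation nor the existence of an optimal policy.

**Key words:** Elitism, Honey-bees optimization, Markov decision process, Maximum principle, Policy switching

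## 1. Introduction

Swarm methods often combine several search mechanisms, of which only a few matter for convergence. Marriage in Honey-Bees Optimization (MBO), introduced by Abbass [1], combines an annealing-type mating flight with crossover, mutation and local search. Chang [3] gave a precise version of MBO, adapted it to Markov decision processes (MDPs) as Honey-Bees Policy Iteration (HBPI), and established that both converge [3, Theorems 2.1 and 3.2]. His proofs estimate the chances that the flight and the mutation produce an optimum, and then combine the two estimates.

It is classical that a search converges if it keeps its best solution and can reach an optimum at each step with probability bounded away from zero. See Solis and Wets [10], Rudolph [9] for partially ordered costs, and Qian [8] for a recent account in a few lines. For MDPs, the closest earlier work is the analysis of Evolutionary Policy Iteration by Chang et al. [5], which already relies on mutation alone. That analysis, like the one in [3], rests on two further results:

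- Some policy is optimal at all states simultaneously. This is usually derived from the Bellman optimality equation and the contraction mapping theorem [7].
- Policy switching improves every policy to which it is applied [4]. This is usually proved by iterating a monotone operator and passing to a limit. The two-policy case goes back to Eaton and Zadeh [6]; see also Blackwell [2].

In this paper we dispense with the first result and prove the second by a single inequality, an instance of the familiar discrete maximum principle. The argument is then that *the queen is no worse than any earlier mutant, and every candidate eventually occurs as a mutant*. No optimal policy has to be named in advance, and the flight, the crossover and all but one mutant per iteration can be ignored.

We keep the hypotheses of [3]: finite spaces, nondegenerate mutation, workers that do not worsen a brood, and a discount factor below one. For MBO our proof is shorter than that of [3], but it is the classical argument, and we do not improve on that argument. The simplification over the earlier treatments known to us concerns HBPI.

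Section 2 treats MBO, Section 3 treats HBPI, and Section 4 concludes.

## 2. Honey-Bees Optimization

### 2.1. ALGORITHM DESCRIPTION

The task is to minimize a real function $f$ on $\Omega=\{0,1\}^n$. MBO starts from any queen $q_0\in\Omega$. Iteration $m\ge 0$ has four steps.

1. **Mating flight.** From an arbitrary string $t_{-1}$, a finite nonempty sequence of drones $t_0,t_1,\dots$ is generated. Drone $t_k$ arises by flipping each bit of $t_{k-1}$ with probability $S(k)=s\alpha^k$, where $s,\alpha\in(0,1]$. It is stored with probability $\min\{1,\exp((f(t_{k-1})-f(t_k))/S(k))\}$. A worst drone is discarded whenever more than $M\ge1$ are stored.
2. **Crossover and mutation.** Stored drones are crossed with $q_m$ to give $j\ge1$ broods. Every bit of every brood is then flipped independently with probability $\mu$.
3. **Improvement.** The workers replace each mutated brood by a string of no greater cost.
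4. **New queen.** The string $q_{m+1}$ is a cheapest one among $q_m$, the best stored drone and the improved broods.

The analysis in [3] takes for granted that every iteration produces broods, and we read both algorithms in the same way. Remark 1 shows that the theorems also hold if an iteration with no stored drone is skipped.

### 2.2. CONVERGENCE ANALYSIS

The following elementary fact is all the probability we need.

**LEMMA 2.1.** *Let $z_0,z_1,\dots$ be random elements of a finite set $Z$. Suppose that, for some $\varepsilon>0$,*

$$\Pr\{z_m=z\mid z_0,\dots,z_{m-1}\}\ge\varepsilon\qquad\text{for all } m\ge 0,\ z\in Z. \tag{1}$$

*Then each $z\in Z$ is missing from $z_0,\dots,z_{m-1}$ with probability at most $(1-\varepsilon)^m$, and with probability one every element of $Z$ occurs in the sequence.*

*Proof.* Each further term multiplies the probability that $z$ is still missing by at most $1-\varepsilon$. Hence $z$ occurs with probability one, and there are finitely many $z$. $\square$

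**THEOREM 2.1.** *Let $\mu\in(0,1)$, and suppose that the workers never increase the cost. For any $q_0$, with probability one, $q_m$ minimizes $f$ for all sufficiently large $m$. Moreover,*

$$\lim_{m\to\infty}\Pr\Big\{q_m\in\arg\min_{x\in\Omega}f(x)\Big\}=1.$$

*Proof.* Let $z_m$ be the first mutated brood of iteration $m$. Steps 3 and 4 give

$$f(q_{m+1})\le\min\{f(q_m),f(z_m)\}, \tag{2}$$

so $q_m$ is optimal whenever a minimizer occurs among $z_0,\dots,z_{m-1}$. Whatever happened before the mutation, $z_m$ equals any prescribed string with probability at least $\varepsilon=\min\{\mu,1-\mu\}^n$. Thus (1) holds, and Lemma 2.1 gives both claims. $\square$

**REMARK 1.** Suppose that an iteration with no stored drone is skipped, and put $z_m=q_{m+1}=q_m$ in that case. Then (2) still holds. Whatever the past, the first drone is stored with probability at least $c=\exp(-(\max f-\min f)/s)>0$, and the store then remains nonempty. So (1) holds with $c\varepsilon$ in place of $\varepsilon$. The same reasoning applies to HBPI below, with $J_\delta$ in place of $f$.

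## 3. Application to Stochastic Dynamic Programming

### 3.1. PRELIMINARIES

An MDP is given by finite sets $X$ of states and $A$ of actions, real costs $C(x,a)$, transition probabilities $P(x,a)(y)$ and a discount factor $\gamma\in(0,1)$. Let $\Pi$ be the finite set of policies $\pi:X\to A$. As in [3], put

$$V^\pi(x)=E\Big[\sum_{t\ge0}\gamma^tC(x_t,\pi(x_t))\,\Big|\,x_0=x\Big],\qquad V^*(x)=\min_{\pi\in\Pi}V^\pi(x),$$

and $J_\delta^\pi=\sum_x\delta(x)V^\pi(x)$ for an initial distribution $\delta$. Conditioning on the first transition gives

$$V^\pi(x)=C(x,\pi(x))+\gamma\sum_{y\in X}P(x,\pi(x))(y)\,V^\pi(y). \tag{3}$$

We use no other fact about MDPs. Inequalities and minima of functions on $X$ are taken pointwise.

### 3.2. HONEY-BEES POLICY ITERATION

HBPI starts from any queen $\pi_0\in\Pi$. Iteration $m\ge0$ has the following steps; switching and mutation are defined below.

1. **Mating flight.** Random drone policies are proposed, and are stored by the same rule as in MBO with cost $J_\delta$.
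2. **Crossover and mutation.** Stored drones are switched with $\pi_m$ to give $j\ge1$ broods, each of which is mutated.
3. **Elitist policy.** The policy $\psi_m$ is obtained by switching among the best stored drone and the $j$ mutants.
4. **New queen.** The policy $\pi_{m+1}$ is obtained by switching between $\pi_m$ and $\psi_m$.

#### 3.2.1. *Policy Switching*

Let $\Delta\subseteq\Pi$ be nonempty and put $W=\min_{\pi\in\Delta}V^\pi$. For each state $x$, choose any $\pi_x\in\Delta$ with $V^{\pi_x}(x)=W(x)$. *Switching* among $\Delta$ produces the policy $\sigma(x)=\pi_x(x)$. The next statement is the known improvement theorem [2, 4, 6], which we prove directly.

**THEOREM 3.1.** *The switched policy satisfies $V^\sigma\le W$.*

*Proof.* Let $V^\sigma-W$ attain its maximum $D$ at the state $x$. The policies $\sigma$ and $\pi_x$ take the same action $a$ at $x$, so the immediate costs in (3) cancel. Since $V^{\pi_x}\ge W$,

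$$D=V^\sigma(x)-V^{\pi_x}(x)=\gamma\sum_{y\in X}P(x,a)(y)\big(V^\sigma(y)-V^{\pi_x}(y)\big)\le\gamma D.$$

As $\gamma<1$, we have $D\le0$. $\square$

#### 3.2.2. *Policy Mutation*

A mutation is global with probability $P_m$, a fixed parameter, and local otherwise. Then, independently at each state, the action is redrawn from a distribution $\xi$ on $A$. This happens with probability $P_g$ in a global mutation and $P_l$ in a local one. Hence, whatever the parent and the type of mutation, the mutant equals any prescribed policy with probability at least

$$\varepsilon=\Big(\min\{P_g,P_l\}\,\min_{a\in A}\xi(a)\Big)^{|X|}. \tag{4}$$

#### 3.2.3. *Convergence Analysis*

**THEOREM 3.2.** *Let $P_m,P_g,P_l\in(0,1)$ and $\xi(a)>0$ for all $a\in A$. For any $\pi_0$ and $\delta$, with probability one, $V^{\pi_m}=V^*$ on all of $X$ for all sufficiently large $m$. In particular, $V^{\pi_m}\to V^*$ uniformly over $X$ with probability one.*

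*Proof.* Let $z_m$ be the first mutant of iteration $m$. Theorem 3.1, applied to Steps 4 and 3, gives

$$V^{\pi_{m+1}}\le\min\{V^{\pi_m},V^{\psi_m}\}\le\min\{V^{\pi_m},V^{z_m}\}.$$

Thus $V^{\pi_m}\le V^{z_i}$ for all $i<m$. By (4) and Lemma 2.1, with probability one the list $z_0,\dots,z_{m-1}$ contains every policy for all large $m$. For these $m$ we have $V^{\pi_m}\le V^\pi$ for every $\pi\in\Pi$, that is, $V^{\pi_m}=V^*$. $\square$

**REMARK 2.** The existence of a policy $\pi^*$ with $V^{\pi^*}=V^*$ is a consequence of this proof. Applying Lemma 2.1 to $z=\pi^*$ now gives a geometric bound of the form found in [3]:

$$\Pr\{V^{\pi_m}=V^*\}\ge1-(1-\varepsilon)^m.$$

**REMARK 3.** The variants mentioned in [3] are also covered. Comparing each drone with the queen, rather than with the previous drone, changes only the flight. Parallel rollout [4] replaces switching by a policy $\sigma$ that minimizes $C(x,a)+\gamma\sum_yP(x,a)(y)W(y)$ over $a$ at each $x$. Comparison with the action $\pi_x(x)$, using $W\le V^{\pi_x}$ and (3), gives

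$$C(x,\sigma(x))+\gamma\sum_{y\in X}P(x,\sigma(x))(y)\,W(y)\le W(x).$$

Subtracting this from (3) for $\sigma$, at a state maximizing $V^\sigma-W$, again yields $D\le\gamma D$.

**REMARK 4.** Ignoring the flight also avoids two difficulties in [3]. In MBO the values $s=\alpha=1$ are allowed. The flight then alternates between a string and its complement, and need not reach an optimum. In HBPI, if $\delta$ vanishes at some states, a policy can minimize $J_\delta$ without being optimal everywhere. The best stored drone may then fail to have value $V^*$ even when $\pi^*$ has been stored.

## 4. Conclusion

On finite spaces with nondegenerate mutation, MBO and HBPI converge because the queen does at least as well as a sequence of mutants that eventually exhausts the space. For MBO this follows from elitism and from the workers not increasing the cost. For discounted HBPI it follows from the inequality $D\le\gamma D$, which is the only dynamic programming argument required. Our constants $\varepsilon$ are exponentially small in the problem size, so the proofs give no information on how much the flight and the crossover speed up the search.
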